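\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{innercond}{Condition}
\newenvironment{cond}[1]{\renewcommand\theinnercond{#1}\innercond}{\endinnercond}
\newcommand{\F}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\var}{var}

\title{\bf Expected Shortfall Regression via Sequential Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expected shortfall regression relates the tail average of a response to covariates. Li, Zhang and He (2026) obtained an asymptotically normal estimator of the linear model without a parametric quantile model. Their theorem needs independent data, regular densities, low dimension or additional linearity, and a quantile estimator with uniform rate $o(n^{-1/4})$. We obtain the same limit for stationary ergodic data in any fixed dimension, with no mixing or density condition, from any quantile forecasts whose cumulative excess check loss is $o(\sqrt n)$. We construct such forecasts when the quantile function lies in a reproducing kernel Hilbert space, and we attain the optimally weighted variance with weights learned from the data. The theory also covers covariates that respond to past outcomes. In that setting, for a quantile function of smoothness $s$ in $p$ variables, the minimax rate is $n^{-1/2}+n^{-2s/(2s+p)}$, and a uniform normal limit is possible exactly when $s>p/2$.
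\end{abstract}

\section{Introduction}

Fix $\tau\in(0,1)$ and put $\kappa=(1-\tau)^{-1}$. For a random variable $Y$ whose positive part $Y^+$ is integrable, the upper expected shortfall (ES) averages the quantiles above level $\tau$:
\[
v_{[Y]}(\tau)=\kappa\int_\tau^1 q_{[Y]}(\alpha)\,d\alpha .
\]
Whether or not $Y$ has atoms, we also have
\begin{equation}\label{eq:RU}
v_{[Y]}(\tau)=\min_a E\{a+\kappa(Y-a)^+\},
\end{equation}
and the minimizers are exactly the $\tau$-quantiles (Rockafellar and Uryasev, 2002).

The ES is widely used to measure financial risk. The data there arrive in time order, and the covariates often respond to earlier outcomes, as lagged losses, volatility estimates and trading positions do. The same feedback occurs in adaptive experiments. Losses may also have atoms, created for example by deductibles.

We therefore consider observations $(X_t,Y_t)\in\mathbb R^{p+1}\times\mathbb R$, $t=1,\ldots,n$, and a filtration in which $\F_t$ contains $X_t$ and all earlier observations. Let $q_t$ be a $\tau$-quantile and $v_t$ the ES of $Y_t$ given $\F_t$. The linear ES regression model is
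\begin{equation}\label{eq:model}
v_t=X_t^T\beta .
\end{equation}
For independent data this is the usual model. The ES does not minimize any expected loss (Gneiting, 2011), so estimators of $\beta$ rely on the quantile as a nuisance. They fall into two groups.

The first group models the quantile parametrically. It includes the joint estimators of Dimitriadis and Bayer (2019) and Patton et al.\ (2019), and the two-step estimators of Barendse (2020) and He et al.\ (2023). For time series, Cai et al.\ (2026) analyze a two-step estimator under autoregressive specifications and sixth moments, with weights that are optimal in location-scale models.

The second group leaves the quantile nonparametric. Chetverikov et al.\ (2022) treat weakly dependent stationary series by debiased machine learning (Chernozhukov et al., 2018), which permits many covariates but assumes a rate for the nuisance estimator. The work closest to ours is Li, Zhang and He (2026), henceforth LZH. Their Theorem 4.2 shows that, for independent data, their i-Rock estimator has asymptotic variance $D_1^{-1}\Omega_1D_1^{-1}$, where
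\begin{equation}\label{eq:LZH}
D_1=E\frac{X_tX_t^T}{v_t-q_t},\qquad
\Omega_1=E\frac{\sigma_t^2X_tX_t^T}{(v_t-q_t)^2},\qquad
\sigma_t^2=\kappa^2\var\{(Y_t-q_t)^+\mid\F_t\}.
\end{equation}
Their Theorem 4.3 lowers the variance to $\{E(X_tX_t^T/\sigma_t^2)\}^{-1}$ when the optimal weights are known. Both results assume a quantile estimator with uniform rate $o(n^{-1/4})$.

Sequential estimation of a nuisance has a history of its own. Bardou et al.\ (2009) average the integrand of \eqref{eq:RU} at a running quantile estimate in the one-sample problem. Luedtke and van der Laan (2016) use a similar martingale construction for an optimal treatment value. Lin, Khamaru and Wainwright (2023), Lee and Ma (2024) and Leiner et al.\ (2026) treat other parameters with adaptively collected data. We combine this construction with the pseudo-responses of Barendse (2020) and with pathwise inequalities from online learning. Our contributions are the following.
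\begin{enumerate}
\item We obtain both limits of LZH without independence, mixing, densities or a restriction on $p$. The optimal weights are learned, with no model for $\sigma_t^2$.
\item We replace the uniform rate on the quantile estimator by a weaker condition on its regret. Explicit forecasts satisfy it under arbitrary feedback whenever the quantile function lies in a reproducing kernel Hilbert space (RKHS).
\item We show that these requirements are sharp under feedback. In any dominated model, once two predictable regressors are allowed, the minimax error for the average ES matches the average minimax regret within a factor of two, up to $O(n^{-1/2})$. For H\"older models we find the exact minimax rate for $\beta$.
\end{enumerate}

Section~\ref{sec:approach} introduces the estimator and its link to regret. Section~\ref{sec:asymp} gives the limit theory, Section~\ref{sec:minimax} the minimax rate, and Section~\ref{sec:concl} some limitations. All proofs are in the appendices.

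\section{A forecast-based approach for ES regression}\label{sec:approach}

Write $E_t=E(\cdot\mid\F_t)$, and call a sequence $a=(a_t)$ a \emph{forecast} if each $a_t$ is $\F_t$-measurable. Define
\[
Z_t(u)=u+\kappa(Y_t-u)^+,\qquad e_t(u)=E_tZ_t(u)-v_t,\qquad R_n(a)=\sum_{t=1}^n e_t(a_t).
\]
The function $Z_t$ is convex and $\kappa$-Lipschitz, with subgradient $Z_t'(u)=1-\kappa\ind\{Y_t>u\}$. By \eqref{eq:RU}, $e_t$ is convex and nonnegative, and $e_t(q_t)=0$. Since $Z_t(u)=Y_t+\kappa\rho_\tau(Y_t-u)$ for the check loss $\rho_\tau$, the \emph{regret} $R_n(a)$ is $\kappa$ times the cumulative excess check loss.

Given forecasts $\hat q_t$ of the quantile and nonnegative forecasts $\hat w_t$ serving as weights, our estimator is
\begin{equation}\label{eq:est}
\widehat\beta=\argmin_b\sum_{t=1}^n\hat w_t\{Z_t(\hat q_t)-X_t^Tb\}^2,
\end{equation}
set to zero if the minimizer is not unique. We have $E_tZ_t(\hat q_t)=X_t^T\beta+e_t(\hat q_t)$. The bias terms all have the same sign, so the single number $R_n(\hat q)$ controls every bounded weighting of them. In turn, the regret can be bounded by inequalities that hold for every data sequence. This is why no mixing is needed. We assume the following throughout.

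\begin{cond}{S-B}
For a constant $B\ge1$, $\|X_t\|\le B$, $|q_t|\le B$ and $E_t(Y_t^+)^2\le B^2$ almost surely.
\end{cond}

Dividing $(X_t,Y_t)$ by a positive $\F_t$-measurable number preserves \eqref{eq:model}. Unbounded regressors can therefore be handled by rescaling, if $|q_t|$ and $\{E_t(Y_t^+)^2\}^{1/2}$ grow at most linearly in $\|X_t\|$. From now on, quantile forecasts take values in $[-B,B]$.

We first show that regret limits every estimator. Fix $n$, use the natural filtration, and let $\cP$ be any family of laws that satisfy \eqref{eq:model} and Condition S-B and are dominated by a $\sigma$-finite measure. Its minimax regret is
\[
\cR_n=\inf_a\sup_{P\in\cP}E_PR_n(a).
\]
An \emph{extension} $\cP^+$ of $\cP$ is formed as follows. Append two forecasts $U_t\in[-B,B]$ and $V_t\in[-B,\kappa B]$ to the regressors. Then add all laws with $E_t(Y_t^+)^2\le B^2$ under which $U_t$ is a conditional quantile and $V_t$ is the conditional ES. Every law in $\cP^+$ has an ES that is linear in $(X_t,U_t,V_t)$, and under the added laws the quantile is known. The target is $\bar v=n^{-1}\sum_tv_t$, the regression function at the mean regressor.

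\begin{theorem}\label{thm:equiv}
(i) For every extension there is a forecast $\hat q$ such that $T=n^{-1}\sum_tZ_t(\hat q_t)$ satisfies
\[
\sup_{P\in\cP^+}E_P|T-\bar v|\le \frac{\cR_n}{n}+\frac{6\kappa B}{\sqrt n}.
\]
(ii) For every $\varepsilon>0$ there is an extension in which every integrable estimator $T$ satisfies
\[
\sup_{P\in\cP^+}|E_P(T-\bar v)|\ge\frac{\cR_n}{2n}-\varepsilon .
\]
\end{theorem}

Thus, when predictable regressors are allowed, a uniform bias of $o(n^{-1/2})$ requires $\cR_n=o(\sqrt n)$, whatever structure the quantile model has. The proof uses the duality between minimax regret and Bayes risk (Gr\"unwald and Dawid, 2004). A Bayesian's own quantile and ES forecasts are then used as regressors, which makes the Bayes mixture itself a linear ES model.

\section{The sequential approach for dependent data}\label{sec:asymp}

In Sections~\ref{sec:lin} and~\ref{sec:kernel} the law of the data may depend on $n$, so the results hold along any sequence of laws meeting the conditions. The constants $p$, $\tau$ and $B$ are fixed.

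\subsection{Asymptotic linearization of the sequential estimator}\label{sec:lin}

\begin{cond}{S-Y1}
The variables $(Y_t^+)^2$, $1\le t\le n<\infty$, are uniformly integrable.
\end{cond}
\begin{cond}{S-Y2}
For every $\delta>0$,
\[
\lim_{c\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{t=1}^nP\{e_t(q_t-\delta)\wedge e_t(q_t+\delta)<c\}=0 .
\]
\end{cond}
\begin{cond}{S-Q}
$R_n(\hat q)=o_P(\sqrt n)$.
\end{cond}
\begin{cond}{S-W}
There are forecasts $w_t$ and constant matrices $D\succ0$ and $\Omega$ such that $w_t,\hat w_t\in[0,B]$ and, in probability,
\[
\frac1n\sum_t|\hat w_t-w_t|\to0,\qquad \frac1n\sum_tw_tX_tX_t^T\to D,\qquad \frac1n\sum_tw_t^2\sigma_t^2X_tX_t^T\to\Omega .
\]
\end{cond}

For a fixed stationary process, Condition S-Y1 follows from Condition S-B, and Condition S-Y2 says only that the conditional quantile is almost surely unique. The limits in Condition S-W are the usual stability requirement for stochastic regressors.

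Condition S-Q is weaker than the quantile condition of LZH. In their setting, fit the quantile on $m$ observations, with uniform error $O_P(g_m)$ and $g_m=o(m^{-1/4})$. The bounded density gives $\max_{t>m}e_t(\hat q_t)=O_P(g_m^2)$. If $m/n\to0$ slowly enough, Condition S-Q holds on the remaining $n-m$ observations.

\begin{theorem}\label{thm:lin}
Under \eqref{eq:model} and Conditions S-B, S-Y1, S-Y2, S-Q and S-W,
\[
\sqrt n(\widehat\beta-\beta)=D^{-1}\frac1{\sqrt n}\sum_{t=1}^nw_tX_t\{Z_t(q_t)-v_t\}+o_P(1)\tod N(0,D^{-1}\Omega D^{-1}).
\]
Moreover, $\widehat D=n^{-1}\sum_t\hat w_tX_tX_t^T$ and $\widehat\Omega=n^{-1}\sum_t\hat w_t^2\{Z_t(\hat q_t)-X_t^T\widehat\beta\}^2X_tX_t^T$ are consistent for $D$ and $\Omega$.
\end{theorem}

Ordinary sandwich intervals are therefore valid, with no estimate of a density or a long-run variance. No rate is imposed on $\hat q_t-q_t$. This agrees with the one-sample finding of Zwingmann and Holzmann (2016) that the ES keeps its normal limit when the quantile is irregular.

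\subsection{Asymptotic normality with kernel forecasts}\label{sec:kernel}

We now construct forecasts that satisfy Condition S-Q. Consider convex losses $\ell_t$ on an interval, and countably many candidate forecasts $a_k$ with values in it. Given masses $\pi_k>0$ with $\sum_k\pi_k\le1$ and learning rates $\eta_k>0$, set
\begin{equation}\label{eq:prod}
\hat a_t=\frac{\sum_k\pi_k\eta_kW_{k,t}\,a_{k,t}}{\sum_k\pi_k\eta_kW_{k,t}},\qquad
W_{k,t}=\prod_{u<t}\{1+\eta_k\ell_u'(\hat a_u)(\hat a_u-a_{k,u})\}.
\end{equation}
This is the rule of Gaillard et al.\ (2014). As in Koolen and van Erven (2015), we also spread the prior over learning rates. Let $\eta_0=(4\kappa B)^{-1}$. The \emph{aggregate} of a library $a_1,a_2,\ldots$ of quantile forecasts is \eqref{eq:prod} with $\ell_t=Z_t$, where, for every $j\ge1$, the forecast $a_i$ enters twice, with the rates
\begin{equation}\label{eq:rates}
\eta_0/j\qquad\text{and}\qquad\eta_0\min(1,j/\sqrt n),
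\end{equation}
each time with mass $\{2i(i+1)j(j+1)\}^{-1}$.

Let $S_t$ be an observed $\F_t$-measurable state, such as $X_t$ with some lags. Let $\cH$ be a separable RKHS on the state space, with measurable kernel satisfying $\cK(x,x)\le1$, and let $(g_\nu)$ be dense in $\cH$. For each pair of positive integers $(\nu,l)$, run online gradient descent (Zinkevich, 2003):
\begin{equation}\label{eq:ogd}
G_1=g_\nu,\qquad G_{t+1}=G_t-\frac{1}{l\sqrt n}Z_t'\{G_t(S_t)\}\,\cK(S_t,\cdot).
\end{equation}
The \emph{kernel library} lists the forecasts $G_t(S_t)$, clipped to $[-B,B]$, in an order that does not depend on $n$.

\begin{theorem}\label{thm:kernel}
Assume Conditions S-B and S-Y2, and let $q_t=q(S_t)$ with $q\in\cH$. If $q$ depends on $n$, assume that it stays in a compact subset of $\cH$. Then the aggregate $\hat q$ of the kernel library satisfies
\[
ER_n(\hat q)=o(\sqrt n).
\]
Hence the conclusions of Theorem~\ref{thm:lin} hold under \eqref{eq:model} and Conditions S-Y1 and S-W.
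\end{theorem}

The regret bound places no restriction on how the states are generated. Gradient descent alone gives the bound $O(\sqrt n)$, which would leave a bias as large as the standard error. The aggregation step improves this by using the uniqueness of the quantile. The argument is a qualitative version of the fast-rate argument of Koolen et al.\ (2016), with no margin exponent.

For $p/2<s'<s$, the Sobolev space $H^{s'}([0,1]^p)$ is an RKHS with a bounded kernel, and H\"older balls of order $s$ are relatively compact in it. The theorem thus covers every smoothness $s>p/2$. Merging the libraries for a sequence $s'\downarrow p/2$ removes the need to know $s$. The proof is also unchanged if only the indices $i,j\le J_n$ are kept, for any $J_n\to\infty$. Each retained run of \eqref{eq:ogd} then costs $O(n^2)$ kernel evaluations.

\subsection{Optimal weighting and comparison with the i-Rock theorem}\label{sec:weights}

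Let $(X_t,Y_t)_{t\in\mathbb Z}$ be a fixed stationary ergodic process, with $\F_t=\sigma(X_t,X_{t-1},Y_{t-1},\ldots)$. Let $\widetilde\beta$ be \eqref{eq:est} with unit weights, computed from the first $m=\lceil\sqrt n\rceil$ observations. Put $\hat v_t=0$ for $t\le m$, and for $t>m$ let $\hat v_t$ be $X_t^T\widetilde\beta$ clipped to $[-B,\kappa B]$. The weights implicit in i-Rock are estimated by
\begin{equation}\label{eq:w1}
\hat w_t=1/\max(\hat v_t-\hat q_t,\,1/B).
\end{equation}

For the optimal weights, we follow the idea of adaptive weighting (Robinson, 1987) and of universal prediction of ergodic series (Gy\"orfi and Lugosi, 2002). Enumerate as $h_1,h_2,\ldots$ all step functions of finitely many coordinates of $(X_t,X_{t-1},Y_{t-1},\ldots)$ that have finitely many rational cut points and rational values in $[0,B]$. Each gives a forecast $h_{i,t}$, set to zero until the lags it needs have been observed. Apply \eqref{eq:prod} to these forecasts with
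\begin{equation}\label{eq:w2}
\begin{gathered}
\ell_t(w)=L_tw^2-2w,\qquad L_t=\min[\{Z_t(\hat q_t)-\hat v_t\}^2,\,n^{1/4}],\\
\pi_i=\{i(i+1)\}^{-1},\qquad \eta_i=(8B^2n^{3/4})^{-1}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:main}
Let the process be stationary and ergodic, and assume \eqref{eq:model} and Condition S-B. Suppose that the conditional quantile is almost surely unique and $E(X_tX_t^T)\succ0$. Let $\hat q$ satisfy Condition S-Q, as the kernel aggregate does when $q_t=q(S_t)$ with $q\in\cH$.
\begin{enumerate}
\item[(i)] If $v_t-q_t\ge1/B$, the weights \eqref{eq:w1} give $\sqrt n(\widehat\beta-\beta)\tod N(0,D_1^{-1}\Omega_1D_1^{-1})$, with the matrices in \eqref{eq:LZH}.
\item[(ii)] If $\sigma_t^2\ge1/B$, the weights obtained from \eqref{eq:w2} give
\[
\sqrt n(\widehat\beta-\beta)\tod N\big(0,\{E(X_tX_t^T/\sigma_t^2)\}^{-1}\big).
\]
\end{enumerate}
In both cases $\widehat D^{-1}\widehat\Omega\widehat D^{-1}$ is consistent for the limiting variance.
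\end{theorem}

By the matrix Cauchy--Schwarz inequality, the variance in (ii) is the smallest among stationary weights, including weights that depend on the entire past. The bounds required here follow from the conditions of LZH for some $B$. Our explicit forecasts and weights do need a valid value of $B$, but the limits do not depend on it. Table~\ref{tab} compares the remaining assumptions.

\begin{table}[ht]
\centering\small
\begin{tabular}{lp{6cm}p{5.2cm}}
\toprule
 & LZH, Theorems 4.2 and 4.3 & Theorem~\ref{thm:main}\\
\midrule
Sampling & independent & stationary ergodic\\
Covariate density & bounded above and below & not needed\\
Response density & Lipschitz, bounded above and below near the quantile & not needed; unique quantile\\
Tail moments & $2+\delta$ & $2$\\
ES at nearby levels & twice differentiable with $p<4$, or linear on each bin & no condition; any $p$\\
Quantile input & uniform rate $o(n^{-1/4})$ and a further condition on each bin & regret $o(\sqrt n)$, proved for RKHS quantiles\\
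Optimal weights & known & learned\\
\bottomrule
\end{tabular}
\caption{Assumptions under which the two limit laws are obtained.}\label{tab}
\end{table}

\section{Minimax rates under feedback}\label{sec:minimax}

For independent data, higher-order corrections lower the smoothness needed for root-$n$ estimation of quadratic functionals from $p/2$ to $p/4$ (Bickel and Ritov, 1988; Robins et al., 2008). First-order estimators are known to be optimal when smoothness is replaced by a bare assumption on the nuisance error (Balakrishnan et al., 2023), and adaptive sampling is known to make a single regression coefficient harder to estimate (Lin, Ying et al., 2023). We show that for ES regression under feedback, no correction improves the rate, even when the smoothness is known. In contrast to Theorem~\ref{thm:equiv}, no regressors are added.

Let $p\ge1$ and $s,L>0$. Let $\cP_n(s,L)$ consist of the laws that satisfy \eqref{eq:model} and Condition S-B for the natural filtration, together with the following:
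\begin{enumerate}
\item[(a)] $X_t=(1,\tilde X_t^T)^T$ with $\tilde X_t\in[0,1]^p$, and $\lambda_{\min}(n^{-1}\sum_tX_tX_t^T)\ge1/B$ almost surely;
\item[(b)] $q_t=q(\tilde X_t)$ for a function $q$ whose H\"older norm of order $s$ is at most $L$;
\item[(c)] given $\F_t$, the response $Y_t$ has a density that lies in $[1/B,B]$ within distance $1/B$ of $q_t$.
\end{enumerate}

\begin{theorem}\label{thm:minimax}
Let $B$ exceed a constant depending only on $\tau$ and $p$.
\begin{enumerate}
\item[(i)] There are $0<c<C<\infty$ such that, for all large $n$,
\[
c\,r_n\le\inf_{\widehat\beta}\sup_{P\in\cP_n(s,L)}E_P\|\widehat\beta-\beta\|\le C\,r_n,\qquad r_n=n^{-1/2}+n^{-2s/(2s+p)}.
\]
The infimum is over all estimators, and the rate is attained by one of the form \eqref{eq:est}. The rate is unchanged if the supremum is restricted to stationary ergodic processes.
\item[(ii)] Let $s\le p/2$. There are finite families $\mathcal Q_n\subset\cP_n(s,L)$ such that all sequences $P_n\in\mathcal Q_n$ satisfy Conditions S-Y1, S-Y2 and S-W, with unit weights and the same $D$ and $\Omega$. Yet for no estimator does $\sqrt n(\widehat\beta-\beta)$ converge to one and the same law along all these sequences.
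\end{enumerate}
\end{theorem}

Root-$n$ estimation is thus possible exactly when $s\ge p/2$, and the uniform normal limit of Theorem~\ref{thm:kernel} exactly when $s>p/2$. For twice differentiable quantile functions the latter condition is $p<4$, the same restriction that appears in LZH.

In the families $\mathcal Q_n$, the response depends on the past only through $X_t$, and its density is infinitely differentiable. The covariates follow a known rule, and their empirical distribution tends to the uniform law. Under a prior with random signs, the rule places each covariate at a point where the posterior mean of the quantile is zero and its posterior variance equals a constant $\epsilon^2$. The responses then look like an independent sample from one fixed density, whose ES exceeds the true ES by $\kappa\epsilon^2/2$. This resembles incomplete learning in adaptive control (Lai and Robbins, 1982).

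\section{Conclusions and discussions}\label{sec:concl}

The regret of the quantile forecasts determines how well an ES regression can be estimated under feedback. Regret $o(\sqrt n)$ suffices for the limits of LZH under much weaker assumptions, and Theorems~\ref{thm:equiv} and~\ref{thm:minimax} show that the requirement cannot be relaxed in general.

The results have limitations. Our estimator shares the limit law of i-Rock, but we do not analyze i-Rock itself under dependence. The lower bounds are minimax statements that use feedback, and they make no claim about independent sampling. The optimality in Theorem~\ref{thm:main} is among weighted least squares estimators. Finally, the estimator attaining the exact rate for $s\le p/2$ aggregates an exponentially large library, and we have not studied finite-sample performance.

\appendix
\section{Some technical lemmas}

Below, $c$ and $C$ denote positive constants that do not depend on $n$. Condition S-B gives, for $|u|\le B$,
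\begin{equation}\label{eq:basic}
|Z_t(u)|\le C(1+Y_t^+),\qquad\var\{Z_t(u)\mid\F_t\}\le4\kappa^2B^2,\qquad-B\le v_t\le\kappa B .
\end{equation}
For any bounded forecast, $ER_n(a)=E\sum_t\{Z_t(a_t)-Z_t(q_t)\}$.

\begin{lemma}[Gaillard et al., 2014]\label{lem:prod}
Suppose that $|\ell_t'(u)(u-u')|\le G$ on the interval and that $\eta_k\le1/(2G)$ for all $k$. For every data sequence and every $k$, the rule \eqref{eq:prod} satisfies
\[
\sum_t\{\ell_t(\hat a_t)-\ell_t(a_{k,t})\}\le\frac{\log(1/\pi_k)}{\eta_k}+\eta_k\sum_t\ell_t'(\hat a_t)^2(\hat a_t-a_{k,t})^2 .
\]
\end{lemma}
\begin{proof}
Put $d_{k,t}=\ell_t'(\hat a_t)(\hat a_t-a_{k,t})$. Each factor of $W_{k,t}$ lies in $[1/2,3/2]$, so all sums converge. The definition of $\hat a_t$ gives $\sum_k\pi_k\eta_kW_{k,t}d_{k,t}=0$. Hence $\sum_k\pi_kW_{k,t}$ is constant in $t$, and $\pi_kW_{k,n+1}\le1$. Take logarithms and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Convexity gives $\ell_t(\hat a_t)-\ell_t(a_{k,t})\le d_{k,t}$, which completes the proof.
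\end{proof}

For $\ell_t=Z_t$ we may take $G=2\kappa B$. Taking expectations, the aggregate of any library satisfies, for all $i,j$ and either rate $\eta$ in \eqref{eq:rates},
\begin{equation}\label{eq:oracle}
ER_n(\hat q)\le ER_n(a_i)+\frac{\Lambda_{ij}}{\eta}+2\kappa^2\eta\sum_tE\{(\hat q_t-q_t)^2+(a_{i,t}-q_t)^2\},
\end{equation}
where $\Lambda_{ij}=\log\{2i(i+1)j(j+1)\}$.

\begin{lemma}\label{lem:sep}
Under Conditions S-B and S-Y2, any quantile forecast with $R_n(a)=o_P(n)$ satisfies $n^{-1}\sum_tE(a_t-q_t)^2\to0$.
\end{lemma}
\begin{proof}
Let $I_t$ be the indicator of the event in Condition S-Y2. If $I_t=0$ and $|a_t-q_t|>\delta$, convexity gives $e_t(a_t)\ge c$. Therefore
\[
\frac1n\sum_t(a_t-q_t)^2\le\delta^2+\frac{4B^2}n\sum_tI_t+4B^2\min\Big\{1,\frac{R_n(a)}{cn}\Big\}.
\]
Take expectations, and let $n\to\infty$, $c\downarrow0$ and $\delta\downarrow0$ in that order.
\end{proof}

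\section{Proof of the result in Section~\ref{sec:approach}}

\paragraph{Step 1: Duality.}
Let $\mu$ be a probability measure dominating $\cP$. Quantile forecasts form a closed, bounded and convex subset of $\prod_tL^2(\F_t,\mu)$, which is therefore weakly compact. For $P\ll\mu$, the map $a\mapsto E_PR_n(a)$ is convex on this set, and it is norm continuous by bounded convergence. It is thus weakly lower semicontinuous.

The minimax theorem of Fan (1953) gives $\min\sup=\sup\min$ for a function that is convex and lower semicontinuous in one argument, ranging over a compact convex set, and concave in the other, ranging over a convex set. Taking finitely supported priors $\pi$ as the second argument, we get
\begin{equation}\label{eq:dual}
\cR_n=\sup_\pi\min_a\sum_P\pi(P)E_PR_n(a),
\end{equation}
and the infimum defining $\cR_n$ is attained by some $a^*$.

\paragraph{Step 2: Proof of (i).}
Apply Lemma~\ref{lem:prod} to the two candidates $a^*$ and $U$, with masses $1/2$ and rate $1/(2G\sqrt n)$. The bound in the lemma is at most $(2\log2+1/2)G\sqrt n\le4\kappa B\sqrt n$. Under the added laws $R_n(U)=0$. Hence $E_PR_n(\hat q)\le\cR_n+4\kappa B\sqrt n$ throughout $\cP^+$. Finally, $T-\bar v-R_n(\hat q)/n$ is an average of martingale differences, and its standard deviation is at most $2\kappa B/\sqrt n$ by \eqref{eq:basic}.

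\paragraph{Step 3: Proof of (ii).}
Choose $\pi$ within $2n\varepsilon$ of the supremum in \eqref{eq:dual}, and put $\bar P=\sum_P\pi(P)P$. Under $\bar P$, the law of $Y_t$ given $\F_t$ is a posterior mixture of its conditional laws under the laws $P$. It therefore obeys the moment bound and has a $\tau$-quantile $U_t\in[-B,B]$. Let $V_t$ be its ES. The extension defined by $(U,V)$ contains $\bar P$. For any integrable $T$, the terms in $T$ cancel in
\begin{align*}
\sum_P\pi(P)E_P(T-\bar v)-E_{\bar P}(T-\bar v)
&=\frac1nE_{\bar P}\sum_tZ_t(U_t)-\sum_P\pi(P)E_P\bar v\\
&=\frac1n\sum_P\pi(P)E_PR_n(U)\ge\frac{\cR_n}n-2\varepsilon .
\end{align*}
Here $\bar v$ is computed under the law in the subscript. One of the biases on the left must be at least $\cR_n/(2n)-\varepsilon$ in absolute value.\qed

\section{Proofs of the results in Section~\ref{sec:asymp}}

\subsection{Proof of Theorem~\ref{thm:lin}}

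\paragraph{Step 1: Linearization.}
Put $\xi_t=Z_t(q_t)-v_t$ and $\zeta_t=Z_t(\hat q_t)-Z_t(q_t)-e_t(\hat q_t)$. Both are martingale differences, with $E_t\xi_t^2=\sigma_t^2\le C$ and $E_t\zeta_t^2\le\kappa^2(\hat q_t-q_t)^2$. Condition S-W gives $\widehat D\to D$ in probability. When $\widehat D$ is invertible,
\[
\sqrt n\,\widehat D(\widehat\beta-\beta)=\frac1{\sqrt n}\sum_tX_t\{w_t\xi_t+(\hat w_t-w_t)\xi_t+\hat w_t\zeta_t+\hat w_te_t(\hat q_t)\}.
\]
Of the four resulting terms, the second has mean square at most $Cn^{-1}\sum_tE(\hat w_t-w_t)^2$, which tends to zero by bounded convergence. The third has mean square at most $Cn^{-1}\sum_tE(\hat q_t-q_t)^2$, which tends to zero by Lemma~\ref{lem:sep}. Since $e_t\ge0$, the fourth has norm at most $B^2R_n(\hat q)/\sqrt n=o_P(1)$.

\paragraph{Step 2: Normality.}
By \eqref{eq:basic} and Condition S-Y1, the $\xi_t^2$ are uniformly integrable. This gives the Lindeberg condition for the first term, whose conditional variances sum to $\Omega+o_P(1)$. A martingale difference array with these two properties has a $N(0,\Omega)$ limit (Hall and Heyde, 1980, Corollary 3.1, with a constant limiting variance, applied to linear combinations).

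\paragraph{Step 3: Variance estimation.}
The residual $Z_t(\hat q_t)-X_t^T\widehat\beta$ differs from $\xi_t$ by at most $\kappa|\hat q_t-q_t|+B\|\widehat\beta-\beta\|$. By the Cauchy--Schwarz inequality, replacing it by $\xi_t$ changes $\widehat\Omega$ by $o_P(1)$. Splitting $\xi_t^2$ at a level $M$ gives
\[
E\Big\|\frac1n\sum_t\hat w_t^2X_tX_t^T(\xi_t^2-\sigma_t^2)\Big\|\le\frac{CM}{\sqrt n}+C\sup_{t,n}E\,\xi_t^2\ind\{\xi_t^2>M\}.
\]
Let $n\to\infty$ and then $M\to\infty$. Condition S-W now yields $\widehat\Omega\to\Omega$ in probability.\qed

\subsection{Proof of Theorem~\ref{thm:kernel}}

Fix $l$ and put $\gamma=1/(l\sqrt n)$. By compactness there is a finite $I$ such that, for every $n$, some library member $a_i$ with $i=i_n\le I$ uses the step $\gamma$ and a starting point with $\|g_\nu-q\|_\cH\le1/l$. For this run, the reproducing property and convexity give
\[
\|G_{t+1}-q\|_\cH^2\le\|G_t-q\|_\cH^2-2\gamma[Z_t\{G_t(S_t)\}-Z_t(q_t)]+\gamma^2\kappa^2 .
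\]
Sum over $t$ and take expectations. Clipping cannot increase $e_t$, because $e_t$ is convex and has a minimizer in $[-B,B]$. Thus
\[
ER_n(a_i)\le\frac1{2\gamma l^2}+\frac{n\gamma\kappa^2}2\le\frac{\kappa^2\sqrt n}{l}.
\]
Using \eqref{eq:oracle} with $\eta=\eta_0/\sqrt n$, we first get $ER_n(\hat q)=O(\sqrt n)$. Lemma~\ref{lem:sep} then applies to both $\hat q$ and $a_{i_n}$, so the sum in \eqref{eq:oracle} is $o(n)$. Using \eqref{eq:oracle} again, with $\eta=\eta_0j/\sqrt n$ and $j$ fixed, gives
\[
\limsup_{n\to\infty}\frac{ER_n(\hat q)}{\sqrt n}\le\frac{\kappa^2}l+\frac{\Lambda_{Ij}}{\eta_0j}.
\]
Let $j\to\infty$ and then $l\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Stationarity and uniqueness give Conditions S-Y1 and S-Y2. Take $w_t=(v_t-q_t)^{-1}$ in (i) and $w_t=\sigma_t^{-2}$ in (ii). The ergodic theorem gives the two matrix limits in Condition S-W, and $D\succ0$ because $w_t>0$. By Theorem~\ref{thm:lin}, it remains to prove that $n^{-1}\sum_t|\hat w_t-w_t|\to0$ in probability.

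\paragraph{Step 1: The pilot estimator and part (i).}
The ergodic theorem, \eqref{eq:basic} and $e_t\ge0$ give
\[
\|\widetilde\beta-\beta\|=O_P\{m^{-1/2}+R_n(\hat q)/m\}=o_P(1).
\]
By bounded convergence and Lemma~\ref{lem:sep},
\begin{equation}\label{eq:pilot}
\frac1n\sum_tE\{(\hat v_t-v_t)^2+(\hat q_t-q_t)^2\}\to0 .
\end{equation}
Part (i) follows, since $u\mapsto1/\max(u,1/B)$ is Lipschitz.

\paragraph{Step 2: Part (ii).}
By \eqref{eq:pilot} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Lt}
\frac1n\sum_tE|L_t-\xi_t^2|\le o(1)+E(\xi_1^2-n^{1/4})^+\to0 .
\end{equation}
Lemma~\ref{lem:prod} applies with $G=4B^2n^{1/4}$. For fixed $i$ it bounds $\sum_t\{\ell_t(\hat w_t)-\ell_t(h_{i,t})\}$ by a deterministic $O(n^{3/4})$. Take expectations and replace $L_t$ by $\xi_t^2$, at a cost of $o(n)$ by \eqref{eq:Lt}. For any $\F_t$-measurable $u\in[0,B]$ we have $E_t(\xi_t^2u^2-2u)=\sigma_t^2(u-w_t)^2-w_t$. Hence
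\[
\limsup_{n\to\infty}\frac1n\sum_tE\,\sigma_t^2(\hat w_t-w_t)^2\le E\,\sigma_1^2\{h_i(X_1,X_0,Y_0,\ldots)-w_1\}^2 .
\]
The sets defining the $h_i$ form an algebra that generates $\F_1$, and $w_1\in[0,B]$. So the infimum of the right side over $i$ is zero. The bound $\sigma_t^2\ge1/B$ completes the proof.\qed

\section{Proof of the result in Section~\ref{sec:minimax}}

\subsection{The upper bound}

Let $F_t$ be the conditional distribution function of $Y_t$. Then $e_t(u)=\kappa\int_{q_t}^u\{F_t(y)-\tau\}\,dy$. For $|u|\le B$, property (c) gives
\begin{equation}\label{eq:quad}
\frac{\kappa}{4B^3}(u-q_t)^2\le e_t(u)\le\frac{\kappa B}2(u-q_t)^2 .
\end{equation}
Indeed, $|F_t(y)-\tau|\le B|y-q_t|$ for all $y$. The lower bound is immediate for $|u-q_t|\le1/B$ and extends to $|u-q_t|\le2B$ by convexity.

The H\"older ball has a $\delta$-net in the supremum norm with log-cardinality at most $C\delta^{-p/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Take $\delta=n^{-s/(2s+p)}$, and let $\hat q$ be the aggregate of the net functions, evaluated at $\tilde X_t$ and clipped. In \eqref{eq:oracle}, choose $i$ with $|a_{i,t}-q_t|\le\delta$ for all $t$, and choose $\eta=\eta_0/j$ with $j$ fixed so that $2\kappa^2\eta\le\kappa/(8B^3)$. By \eqref{eq:quad},
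\[
ER_n(\hat q)\le C(n\delta^2+\delta^{-p/s})+\tfrac12ER_n(\hat q),
\]
so $ER_n(\hat q)\le Cn^{p/(2s+p)}$. With unit weights, property (a) and \eqref{eq:basic} give
\[
E\|\widehat\beta-\beta\|\le C\{n^{-1/2}+ER_n(\hat q)/n\}\le Cr_n .
\]

\subsection{The lower bounds}

\paragraph{Step 1: Densities with a common ES.}
Let $r=\min(\tau,1-\tau)/2$. Let $f_0$ be the uniform density on $[-\tau,1-\tau]$ convolved with a symmetric smooth density supported on $[-r,r]$. Then $f_0$ is supported in $[-1,1]$, equals one on $[-r,r]$ and has $\tau$-quantile zero. Call its ES $v^*$.

Choose smooth functions $\psi_1$ and $\psi_2$ supported in $\{r/2\le|y|\le r\}$, with $\psi_2=0$ on the negative axis, such that
\[
\int_0^\infty\!\psi_1=-\int_{-\infty}^0\!\psi_1=1,\qquad\int_0^\infty\! y\psi_1=0,\qquad\int\psi_2=0,\qquad\int y\psi_2=\frac12 .
\]
This is possible because $1$ and $y$ are linearly independent on any interval. For small $\epsilon>0$ and $|a|\le8\epsilon$, put
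\begin{equation}\label{eq:fam}
f(y;a)=f_0(y)+a\psi_1(y)+(a^2-\epsilon^2)\psi_2(y).
\end{equation}
This is a density, it equals one on $[-r/2,r/2]$, and $|f(\cdot\,;a)-f_0|\le C_0\epsilon f_0$ with $C_0$ depending only on $\psi_1$ and $\psi_2$. Moreover,
\[
\int_a^\infty f(y;a)\,dy=1-\tau,\qquad\int_a^\infty yf(y;a)\,dy=\frac{v^*}\kappa-\frac{a^2}2+\frac{a^2-\epsilon^2}2 .
\]
So its quantile is $a$, and its ES is $v^*-\Delta$ for every $a$, where $\Delta=\kappa\epsilon^2/2$.

\paragraph{Step 2: Quantile functions.}
For a small constant $c_1>0$, set
\[
K=\lceil n^{1/(4s+2p)}\rceil,\qquad N=K^p,\qquad h=K^{-2},\qquad\epsilon=c_1h^s .
\]
Then $N=o(n)$, $n\epsilon^2\le c_1^2N^2$ and $\Delta\sim(\kappa c_1^2/2)\,n^{-2s/(2s+p)}$. Divide $[0,1]^p$ into $N$ cubic blocks of side $1/K$, and each block into $N$ cubic cells of side $h$. Let $x_m$ be the center of cell $m$.

Fix a smooth $\chi$ with $0\le\chi\le1$, compactly supported in $(-1/2,1/2)^p$ and equal to one on $[-1/4,1/4]^p$. For $\theta\in\{-1,1\}^{N^2}$, define $q_\theta$ on cell $m$ by
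\[
q_\theta(x_m+hu)=\epsilon\,\theta_m\,\chi(u)\exp(-4\theta_mu_1).
\]
This is a sum of disjointly supported rescalings of two fixed smooth functions. Its H\"older norm is at most $Cc_1$, which is below $L$ for small $c_1$. Also $|q_\theta|\le8\epsilon$.

\paragraph{Step 3: The design rule.}
Each cell carries a score $z_m$, initially zero, and is \emph{open} while $|z_m|\le1$. Visit the blocks in cyclic order, one per time step. At time $t$, take the first open cell $m$ of the current block and set
\[
\tilde X_t=x_m+(hz_m/4,0,\ldots,0)^T,\qquad\text{so that}\qquad q_\theta(\tilde X_t)=\epsilon\,\theta_m\exp(-\theta_mz_m).
\]
Write $f_\pm=f(\cdot\,;\pm\epsilon\exp(\mp z_m))$. After observing $Y_t$, add $\frac12\log\{f_+(Y_t)/f_-(Y_t)\}$ to $z_m$, with the convention $0/0=1$. If the block has no open cell, let $\tilde X_t$ be a corner of the block, where $q_\theta=0$, and change no score. The rule does not involve $\theta$.

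Under $P_\theta$, let $Y_t$ have conditional density $f(\cdot\,;q_\theta(\tilde X_t))$. Under $P_0$, let the $Y_t$ be independent with density $f_0$. Let $\mathcal Q_n$ consist of these laws, all with the design rule above. The slopes are zero, and the intercept is $v^*-\Delta$ under each $P_\theta$ and $v^*$ under $P_0$.

The cyclic visits make the empirical law of $\tilde X_t$ converge to the uniform law, uniformly over data sequences. Hence $\mathcal Q_n\subset\cP_n(s,L)$ for large $n$, if $B$ is large in terms of $\tau$ and $p$. The responses are bounded, their densities equal one near the quantile, and these densities converge uniformly to $f_0$. Thus Conditions S-Y1, S-Y2 and S-W hold with unit weights and common limits.

\paragraph{Step 4: The predictive density.}
Let $\bar P$ be the uniform mixture of the $P_\theta$. The likelihood factorizes over cells, and the likelihood ratio of $\theta_m=1$ to $\theta_m=-1$ is $\exp(2z_m)$. The posterior probabilities of $\theta_m=\pm1$ are therefore $\pi_\pm=\exp(\pm z_m)/(2\cosh z_m)$. At an open cell, the quantile $a=\pm\epsilon\exp(\mp z_m)$ has posterior moments
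\[
E(a\mid\F_t)=\frac{\epsilon-\epsilon}{2\cosh z_m}=0,\qquad E(a^2\mid\F_t)=\epsilon^2\,\frac{\exp(-z_m)+\exp(z_m)}{2\cosh z_m}=\epsilon^2 .
\]
By \eqref{eq:fam}, the predictive density of $Y_t$ is exactly
\begin{equation}\label{eq:pred}
\pi_+f_++\pi_-f_-=f_0 .
\end{equation}
Let $\mathcal E$ be the event that some block runs out of open cells. By \eqref{eq:pred}, the joint densities of $(Y_1,\ldots,Y_n)$ under $\bar P$ and $P_0$ agree outside $\mathcal E$. The covariates are the same functions of the responses under both laws. So the total variation distance satisfies $\mathrm{TV}(\bar P,P_0)\le P_0(\mathcal E)$.

\paragraph{Step 5: Blocks rarely run out.}
Put $\mu_m=\tanh z_m=\pi_+-\pi_-$. By \eqref{eq:pred}, an update replaces $\mu_m$ by
\[
\{\pi_+f_+(Y_t)-\pi_-f_-(Y_t)\}/f_0(Y_t).
\]
Under $P_0$, the change has conditional mean zero and absolute value at most $C_0\epsilon$. The change in $\mu_m^2$ therefore has conditional mean at most $C_0^2\epsilon^2$ and absolute value at most $2C_0\epsilon$.

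Fix a block, and let $A$ be the final value of $\sum_m\mu_m^2$ over its cells. The block is visited at no more than $2n/N$ deterministic times. The conditional means of the increments of $A$ sum to at most $2C_0^2n\epsilon^2/N\le2C_0^2c_1^2N$, which is at most $N/4$ for small $c_1$. If the block runs out, then $A\ge N\tanh^2(1)>N/2$. The centered increments are bounded by $4C_0\epsilon$, so the Azuma--Hoeffding inequality bounds the probability of this event by
\[
\exp\Big\{-\frac{(N/4)^2}{2(2n/N)(4C_0\epsilon)^2}\Big\}\le\exp(-cN).
\]
A union bound over the blocks gives $\mathrm{TV}(\bar P,P_0)\le N\exp(-cN)\to0$.

\paragraph{Step 6: The rate.}
Let $\hat b$ be any estimator of the intercept. Then
\[
P_0(\hat b\le v^*-\Delta/2)+\bar P(\hat b>v^*-\Delta/2)\ge1-o(1).
\]
Under some law in $\mathcal Q_n$, the error is thus at least $\Delta/2$ with probability at least $1/2-o(1)$. This gives the term $n^{-2s/(2s+p)}$.

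For the term $n^{-1/2}$, keep the design rule and compare $P_0$ with independent responses of density $f_0+n^{-1/2}\psi_2$. The quantile is still zero, the ES changes by $\kappa n^{-1/2}/2$, and the Kullback--Leibler divergence from $P_0$ is at most $\alpha=\int\psi_2^2$. Every test between two such laws has maximal error probability at least $e^{-\alpha}/4$ (Tsybakov, 2009, Theorem 2.2), which gives the bound.

\paragraph{Step 7: Stationary ergodic processes.}
Carry out Steps 1--5 with horizon $10n$. For each law, concatenate independent runs into a two-sided sequence, and place the time origin uniformly within a run. The resulting process is stationary and ergodic. The conditional density of $Y_t$ is still the same function of $\tilde X_t$, and any $n$ consecutive covariates still equidistribute, so the observed law is in $\cP_n(s,L)$.

With probability at least $0.9$, the sample lies within one run. Hence the mixture and the null are within total variation $0.1+o(1)$, and the first argument of Step 6 applies with a smaller constant. The second also applies, because the sample meets at most two runs. This proves (i).

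\paragraph{Step 8: No common limit.}
Let $s\le p/2$, so that $\sqrt n\Delta\to d\in(0,\infty]$. Suppose that the scaled intercept error converges to a law $H$ along every sequence $P_n\in\mathcal Q_n$. For each bounded continuous test function the convergence is then uniform over $\mathcal Q_n$. Hence $\sqrt n(\hat b-v^*+\Delta)\tod H$ under $\bar P$, and by Step 5 also under $P_0$. But $\sqrt n(\hat b-v^*)\tod H$ under $P_0$ as well. This contradicts tightness if $d=\infty$. If $d<\infty$, it makes the probability law $H$ invariant under a nonzero shift, which is impossible. This proves (ii).\qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}
\noindent\hspace{-1.5em}Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

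Bardou, O., Frikha, N. and Pag\`es, G. (2009). Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. \emph{Monte Carlo Methods Appl.} 15, 173--210.

Barendse, S. (2020). Efficiently weighted estimation of tail and interquantile expectations. Working paper.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

Cai, P., Tan, K. M. and He, X. (2026). Estimation and inference for the joint autoregressive quantile-expected shortfall model. arXiv:2610.25730.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.

Chetverikov, D., Liu, Y. and Tsyvinski, A. (2022). Weighted-average quantile regression. arXiv:2203.03032.

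Dimitriadis, T. and Bayer, S. (2019). A joint quantile and expected shortfall regression framework. \emph{Electron. J. Stat.} 13, 1823--1871.

Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci.} 39, 42--47.

Gaillard, P., Stoltz, G. and van Erven, T. (2014). A second-order bound with excess losses. \emph{COLT}.

Gneiting, T. (2011). Making and evaluating point forecasts. \emph{J. Amer. Statist. Assoc.} 106, 746--762.

Gr\"unwald, P. D. and Dawid, A. P. (2004). Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Ann. Statist.} 32, 1367--1433.

Gy\"orfi, L. and Lugosi, G. (2002). Strategies for sequential prediction of stationary time series. In \emph{Modeling Uncertainty}, Kluwer.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.

He, X., Tan, K. M. and Zhou, W.-X. (2023). Robust estimation and inference for expected shortfall regression with many regressors. \emph{J. R. Stat. Soc. B} 85, 1223--1246.

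Koolen, W. M., Gr\"unwald, P. and van Erven, T. (2016). Combining adversarial guarantees and stochastic fast rates in online learning. \emph{NeurIPS}.

Koolen, W. M. and van Erven, T. (2015). Second-order quantile methods for experts and combinatorial games. \emph{COLT}.

Lai, T. L. and Robbins, H. (1982). Iterated least squares in multiperiod control. \emph{Adv. Appl. Math.} 3, 50--73.

Lee, J. and Ma, C. (2024). Off-policy estimation with adaptively collected data: the power of online learning. arXiv:2411.12786.

Leiner, J., Bibaut, A., Kallus, N., Ramdas, A. and Khamaru, K. (2026). Adaptive inference for functionals of M-estimands. arXiv:2609.39274.

Li, Y., Zhang, S. and He, X. (2026). Expected shortfall regression via optimization. arXiv:2602.18865.

Lin, L., Khamaru, K. and Wainwright, M. J. (2023). Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

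Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.} 44, 713--742.

Patton, A. J., Ziegel, J. F. and Chen, R. (2019). Dynamic semiparametric models for expected shortfall (and value-at-risk). \emph{J. Econometrics} 211, 388--413.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. \emph{Econometrica} 55, 875--891.

Rockafellar, R. T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{J. Bank. Finance} 26, 1443--1471.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

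Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}.

Zwingmann, T. and Holzmann, H. (2016). Asymptotics for the expected shortfall. Preprint.
\par\endgroup
\end{document}
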